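# Worst-Case Settling Time of an Angular Velocity Observer on the Special Orthogonal Group for Slender Rigid Bodies

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how long the motion of a slender rigid body can delay the angular velocity observer of Wu and Lee. The gains are fixed scalars, the initial error lies below the energy level of the undesired equilibria, and time is scaled by the largest principal moment of inertia. Let $\rho$ be the ratio of the largest moment to the smallest. If the long axis turns at a bounded rate, the settling time is bounded independently of $\rho$. Over all motions, with no limit on speed or torque, the worst settling time between two fixed error levels grows like $\rho$, and the worst exponential rate falls like $\rho^{-1/2}$. Both leading constants are found exactly as $\rho\to\infty$. For an axisymmetric body, a torque-free precession already slows the linearized observer to order $\rho^{-1/2}$. The analysis also gives a local separation property with no restriction on $\rho$.

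## I. Introduction

A rigid body without working gyroscopes must infer its angular velocity from its attitude and the applied torque. An observer for this task should settle within a known time, whatever the body does in the meantime. The inertia matrix rotates with the body, so this time may depend on both shape and motion.

Salcudean [1] introduced an observer for the angular momentum in the inertial frame. Separation properties for quaternion observers were proved with switching in [2] and without it in [3]. Wu and Lee [4] constructed a momentum observer on $\mathsf{SO}(3)$ from a weighted attitude error function. They present it as free of the dependence of convergence rates on shape found in [2]. However, their exponential estimate requires an inertia ratio smaller than a constant that is below three, and they leave the removal of that condition open.

Later work changed the observer. Berkane, Abdessameud and Tayebi [5] obtain global exponential stability with a hybrid design, and their rate estimate involves a speed bound and the inertia ratio. Continuous global observers with more states appear in [6], [7]. These results give sufficient conditions for convergence. They do not decide whether the inertia ratio in such estimates reflects a real loss of performance.

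This paper decides that question for the observer of [4], by treating the motion of the body as a control input that opposes convergence. With fixed scalar gains, and errors in the basin specified in Section II, the contributions are (i) a shape-independent settling bound when the long axis turns at a bounded rate, (ii) the exact leading terms, as $\rho\to\infty$, of the worst settling time and exponential rate over unrestricted motions, and (iii) local exponential stability of the tracking loop of [4] for every inertia ratio and every command of bounded angular velocity. The analysis allows a general error function and includes the quaternion feedback of [1].

The closest result of this type appears to be that of Chitour, Mason and Prandi [8], who find the worst decay rate of persistently excited linear gradient flows up to a constant factor. The two mechanisms used here are classical in other settings: the coning drift of gyroscopic instruments [9], and the geometric phase of a transported oscillator [10]. The proofs use Lyapunov cross terms as in [3], [4], averaging [11], and singular perturbations [12].

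Section II gives the error dynamics. Section III bounds the settling time, Section IV treats attitude tracking, and Section V evaluates the constants. The slowest motions are constructed in the Appendix.

## II. Rigid Body and Observer Dynamics

The attitude $R\in\mathsf{SO}(3)$ and the inertial angular velocity $\omega$ satisfy
$$
\frac{d}{dt}(J\omega)=\tau,\qquad \dot R=\hat\omega R,\qquad J=RJ_0R^{\mathsf T},\tag{1}
$$
where $\hat vw=v\times w$. The eigenvalues $0<\lambda_m\le\lambda_2\le\lambda_M$ of $J_0$ obey $\lambda_M\le\lambda_m+\lambda_2$, as they do for every physical body. Put $\rho=\lambda_M/\lambda_m$ and $\mu=\rho-1$. A *motion* is any smooth curve $R(t)$, with the torque $\tau$ determined by (1).

Let $Q=R\bar R^{\mathsf T}$ be the attitude estimation error. Given an error function $\Psi(Q)$, define its gradient $y$ by $\frac{d}{ds}\Psi(\exp(s\hat v)Q)|_{s=0}=y\cdot v$. For scalar gains $k_E,k_v>0$, the observer is
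$$
\frac{d}{dt}(J\bar\omega)=\tau+\tfrac12k_EJ^{-1}y,\qquad
\dot{\bar R}=\big[Q^{\mathsf T}(\bar\omega+k_vJ^{-1}y)\big]^\wedge\bar R.\tag{2}
$$

When $Q$ is a rotation through $\vartheta<\pi$, let $x$ be its unit axis multiplied by $2\sin(\vartheta/2)$. We assume that $\Psi$ is smooth and positive definite on $|x|<2$, with
$$
\Psi=\tfrac12x^{\mathsf T}Hx+O(|x|^3).
$$
Here $H$ has eigenvalues $0<h_1\le h_2\le h_3$ and a right-handed orthonormal eigenbasis $\xi_1,\xi_2,\xi_3$. Fix $\bar U>0$ such that $\{k_E\Psi\le\bar U\}$ is compact and contains no critical point other than $x=0$.

In [4], $\Psi=\frac12\operatorname{tr}[G_E(I-Q)]$, where $G_E=\operatorname{diag}[\epsilon_1,\epsilon_2,\epsilon_3]$ has distinct positive entries. Then $\Psi=\frac12x^{\mathsf T}Hx$ exactly, with $H=\frac12(\operatorname{tr}[G_E]I-G_E)$. Every $\bar U<2k_Eh_1$ is allowed, and there is an undesired equilibrium at the level $2k_Eh_1$. The choice $\Psi=2-2\cos(\vartheta/2)$ gives the quaternion feedback of [1], with $H=I/2$.

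Define $e=J(\omega-\bar\omega)$, $u=e-k_vy$ and $k=k_E/2$. **Statements use physical time. The rest of this section and the proofs for Section III use the scaled time $t/\lambda_M$.** Equations (1) and (2) give $\dot Q=(Au)^\wedge Q$ with $A=\lambda_MJ^{-1}$, and hence
$$
\dot x=B(x)Au,\qquad \dot e=-kAy,\qquad B=\sqrt{1-|x|^2/4}\;I-\tfrac12\hat x.\tag{3}
$$

Let $b$ and $\tilde b$ be the inertial directions of the axes of least and intermediate inertia. We call $b$ the long axis. Then
$$
A=I+P,\qquad P=\mu bb^{\mathsf T}+a\tilde b\tilde b^{\mathsf T},\qquad \|P\|=\mu,\tag{4}
$$
where $a=\lambda_M/\lambda_2-1$ satisfies $0\le a\le1$ and $a\mu\le1$. Every smooth orthonormal pair $(b,\tilde b)$ defines a motion, and every corresponding solution of (3) defines a solution of (2).

Write $|v|_A^2=v^{\mathsf T}Av$, and similarly for $P$. The error energy $U=|e|^2+k_E\Psi$ satisfies
$$
\dot\Psi=y^{\mathsf T}Au,\qquad \dot U=-k_Ek_v|y|_A^2.\tag{5}
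$$
All solutions below lie in the invariant set $U\le\bar U$. There, $|x|$, $|y|$ and $\sqrt\Psi$ are comparable, and $y=Hx+O(|x|^2)$.

Constants $C$ depend only on $\Psi,k_E,k_v,\bar U$, and constants $C_\eta$ may also depend on $\eta$. Neither depends on the body or its motion.

## III. Settling Time of the Observer on $\mathsf{SO}(3)$

For $0<U_1<U_0\le\bar U$, the *worst settling time* $T$ is the supremum of all $t$ for which some motion and some observer solution satisfy $U(0)\le U_0$ and $U(t)\ge U_1$. With $\Delta=\frac12(h_1^{-1}-h_3^{-1})$, define
$$
T_0=\lambda_M\Big(1+\log\frac{U_0}{U_1}\Big),\qquad
T_1=\frac{\lambda_M\,\rho\,(U_0-U_1)}{4k_Ek_v(h_1+h_2)^2},\qquad
T_2=\frac{\lambda_M\sqrt\rho\,\Delta}{4k_v}\log\frac{U_0}{U_1}.
$$

Both upper bounds use a cross term $M$ satisfying
$$
|M|\le CU,\qquad \dot M\ge c_0U-(c_1U+c_2)|y|_A^2\tag{6}
$$
for nonnegative constants $c_i$. Differentiating $M/U$, substituting (5) and integrating gives
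$$
c_0t\le\frac{c_1\,(U(0)-U(t))+(c_2+C)\log\big(U(0)/U(t)\big)}{k_Ek_v}+C.\tag{7}
$$

### A. Bounded Slew Rate

We first identify a sense in which convergence is independent of shape.

**Proposition 1.** Suppose that $\lambda_M|\omega\times b|\le W$ throughout a motion. If $U(0)\le U_0$ and $U(t)\ge U_1$, then $t\le C(1+W)^2T_0$.

*Proof.* In scaled time, $|\dot b|\le W$. Let
$$
M=(b\times e)\cdot(Q^{\mathsf T}b-b)+\rho^{-1}(b\cdot e)(b\cdot x).
$$
We have $\|Q-I\|=|x|$, $Ab=\rho b$, $\|A\|=\rho$, and $|b\times Av|\le2|v|$ for every $v$. Also,
$$
\frac{d}{dt}(Q^{\mathsf T}b-b)=Q^{\mathsf T}(b\times Au)+(Q^{\mathsf T}-I)\dot b.
$$
Therefore
$$
\dot M=(b\times e)\cdot(b\times Ae)+(b\cdot e)^2+O\big((1+W)|y|\sqrt U\big).
$$
The first two terms sum to at least $|e|^2\ge U-C|y|^2$. Thus (6) holds with $c_0=\frac12$, $c_1=0$ and $c_2=C(1+W)^2$. Apply (7). ∎

### B. Arbitrary Motions

Without a slew bound, we use a cross term that does not involve the body axes. A quadratic correction to $e\cdot x$ produces the optimal constant.

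**Proposition 2.** For every $\eta>0$, every body and all $0<U_1<U_0\le\bar U$,
$$
T\le(1+\eta)(T_1+T_2)+C_\eta T_0.
$$

*Proof.* We may assume $\eta<1/4$. Let
$$
S=(\operatorname{tr}[H]I-H)^{-1},\qquad \varphi(x)=x+\tfrac12S(x\times Hx),
$$
so that $\|S\|=1/(h_1+h_2)$. For $f=Se$, the identity $\hat fH+H\hat f=((\operatorname{tr}[H]I-H)f)^\wedge=\hat e$ yields
$$
\nabla_x(e\cdot\varphi)=e+\tfrac12\big(Hx\times f+H(f\times x)\big)=e+Hx\times f+\tfrac12e\times x.
$$
Multiplication by $B^{\mathsf T}$ cancels the last term to first order:
$$
B^{\mathsf T}\nabla_x(e\cdot\varphi)=e+z,\qquad z=y\times Se+O(|x|^2|e|).
$$
Choose a smooth cutoff $\chi(\Psi)\in[0,1]$, equal to one near $\Psi=0$, on whose support
$$
|z|\le(1+\eta)\frac{|y|\,|e|}{h_1+h_2}.\tag{8}
$$

Set $M=\chi^2e\cdot\varphi$. Since $e=u+k_vy$,
$$
\dot M=\chi^2\big(|u|_A^2+z^{\mathsf T}Au-k\varphi^{\mathsf T}Ay\big)+\big(k_v\chi^2+2\chi\chi'\,e\cdot\varphi\big)y^{\mathsf T}Au.
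$$
The coefficient of $y^{\mathsf T}Au$ is bounded by $C_\eta\chi$. The last term is therefore at least $-\eta\chi^2|u|_A^2-C_\eta|y|_A^2$. Splitting $A=I+P$ and using Young's inequality gives
$$
z^{\mathsf T}Au\ge-\eta|u|^2-C_\eta|y|^2-(1-\eta)|u|_P^2-\frac{\rho|z|^2}{4(1-\eta)}.
$$

Next, write $\varphi=\frac12(h_1^{-1}+h_3^{-1})y+r$, where $|r|\le(\Delta+C|x|)|y|$. Since $2|y||y|_P\le|y|_A^2$,
$$
\varphi^{\mathsf T}Ay\le C|y|_A^2+\sqrt\rho\,|r||y|_P\le\big(C+\tfrac12\Delta\sqrt\rho+C\sqrt\rho\,|x|\big)|y|_A^2.
$$
Here $C\sqrt\rho\,|x|\le\eta\rho U+C_\eta$, because $|x|^2\le CU$.

After these estimates are added, the terms in $|u|_P^2$ cancel and $(1-2\eta)\chi^2|u|^2$ remains. Moreover,
$$
\chi^2|u|^2\ge(1-\eta)U-C_\eta|y|^2.
$$
Where $\chi=1$, this follows from $u=e-k_vy$ and $\Psi\le C|y|^2$. Elsewhere it holds because $|y|$ is bounded away from zero.

Together with (8), this proves (6) with
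$$
c_0=1-3\eta,\qquad c_1=\frac{(1+C\eta)\rho}{4(h_1+h_2)^2},\qquad c_2=\tfrac12k\Delta\sqrt\rho+C_\eta.
$$
Apply (7) and rescale $\eta$. ∎

### C. Slowest Motions

Neither coefficient in Proposition 2 can be reduced.

**Proposition 3.** Let $0<\eta<1$.

(i) For every body and all $0<U_1<U_0\le\bar U$,
$$
T\ge(1-\eta)\max\{T_1,T_2\}-C_\eta T_0.
$$

(ii) If $\Delta>0$ and $\rho\ge C_\eta$, then for each $U_0\in(0,\bar U]$ there are a motion and an observer solution with $U(0)=U_0$ and
$$
\log\frac{U_0}{U(t)}\le(1+\eta)\frac{4k_v}{\Delta\sqrt\rho}\Big(\frac{t}{\lambda_M}+C_\eta\Big)\qquad\text{for all }t\ge0.
$$

*Proof.* See the Appendix. ∎

The idea is that the observer dissipates energy only through the attitude error, which normally builds up along $e$. In the first construction, $x$ circles $e$ at a radius of order $\rho^{-1/2}$. The coning drift from the term $-\frac12\hat x$ in (3) then cancels that buildup. The second construction survives linearization. It moves $x$ and $e$ around small loops that preserve $x^{\mathsf T}Hx$ and $|e|$ to leading order, but reduce $e\cdot x$ when $H$ is not scalar.

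Define the *worst exponential rate* by
$$
\gamma=\inf\ \liminf_{t\to\infty}\frac{-\log U(t)}{2t},
$$
where the infimum is over all motions and all solutions with $0<U(0)\le\bar U$.

**Proposition 4.** The following hold, with limits taken as $\rho\to\infty$ uniformly over bodies.

(i) For fixed $0<U_1<U_0\le\bar U$, we have $T/T_1\to1$. For the observer of [4], this reads
$$
T\sim\frac{\lambda_M^2}{\lambda_m}\,\frac{U_0-U_1}{k_Ek_v\,(\operatorname{tr}[G_E]+\min_i\epsilon_i)^2}.
$$

(ii) If $h_1<h_3$, then
$$
\gamma\sim\frac{4k_vh_1h_3}{h_3-h_1}\,\frac{\lambda_m^{1/2}}{\lambda_M^{3/2}}.
$$

(iii) If $h_1=h_3$, then $\gamma\ge1/(C\lambda_M)$ for every body.

*Proof.* For fixed levels, $T_0/T_1$ and $T_2/T_1$ tend to zero. Propositions 2 and 3 then give (i), and in [4] one has $2(h_1+h_2)=\operatorname{tr}[G_E]+\min_i\epsilon_i$.

Taking $U_1=U(t)$ in Proposition 2 and letting $t\to\infty$ gives
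$$
\frac1{2\gamma}\le\lambda_M\Big((1+\eta)\frac{\Delta\sqrt\rho}{4k_v}+C_\eta\Big).
$$
This proves (iii) and the lower bound on $\gamma$ in (ii). Proposition 3(ii) gives the matching upper bound. ∎

The distinct weights of [4] serve to isolate the undesired equilibria. By (ii) and (iii), they also make the worst asymptotic rate deteriorate with slenderness. The transient delay in (i) occurs for every admissible error function, including that of [1].

### D. Torque-Free Motion

By Proposition 1, these delays require a rapidly turning long axis. The loss of exponential rate does not require any torque.

**Proposition 5.** Suppose that $h_1<h_3$, $\lambda_2=\lambda_M$, and $\rho$ is sufficiently large. There is a torque-free motion along which the linearization of (3) at zero is periodic and has a Floquet exponent with real part at least $-C/(\lambda_M\sqrt\rho)$.

*Proof.* Let $\varepsilon=\mu^{-1/4}$ and $s=t/\varepsilon$, with a prime denoting $d/ds$. Choose the constant momentum $J\omega=\xi_1/\varepsilon$. Since $a=0$, we have $b'=\xi_1\times b$. Thus $b$ traverses a circular cone about $\xi_1$ with period $2\pi$.

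Let $\Theta$ be the solid angle of this cone and $\tilde\Theta$ that of its image under $H^{1/2}$. The image is strictly larger, since $h_2\ge h_1$ and $h_3>h_1$. Fix the cone narrow enough that $0<\Theta<\tilde\Theta<\pi$.

Put $v=\sqrt k\,H^{1/2}x$ and $\zeta=(v,e)$. The linearization is
$$
\zeta'=\big[\varepsilon F(I)+\varepsilon^{-3}F(bb^{\mathsf T})\big]\zeta,\qquad
F(A)=\begin{bmatrix}-k_vH^{1/2}AH^{1/2}&\sqrt k\,H^{1/2}A\\-\sqrt k\,AH^{1/2}&0\end{bmatrix}.
$$
The matrix $F(bb^{\mathsf T})$ vanishes on $\mathcal S=(H^{1/2}b)^\perp\times b^\perp$. It preserves the plane $\mathcal S^\perp$, where it has negative trace and positive determinant. In periodic orthonormal frames adapted to this splitting,
$$
\zeta_1'=A_{11}\zeta_1+A_{12}\zeta_2,\qquad \zeta_2'=A_{21}\zeta_1+(A_{22}+\varepsilon^{-3}D)\zeta_2.
$$
The $A_{ij}$ are periodic and bounded uniformly in $\varepsilon$. The matrix $D(s)$ is smooth, periodic and Hurwitz.

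We apply the usual decoupling argument [12]. For small $\varepsilon$, a frozen-time quadratic Lyapunov function shows that the transition matrix of $\varepsilon^{-3}D$ decays at a rate of order $\varepsilon^{-3}$. Variation of constants and contraction then give a periodic solution $\Gamma=O(\varepsilon^3)$ of
$$
\Gamma'=\varepsilon^{-3}D\Gamma+A_{21}+A_{22}\Gamma-\Gamma A_{11}-\Gamma A_{12}\Gamma.
$$
On the invariant graph $\zeta_2=\Gamma\zeta_1$, we have $\zeta_1'=(A_{11}+O(\varepsilon^3))\zeta_1$.

The equation $\zeta_1'=A_{11}\zeta_1$ is the orthogonal projection of $\zeta'=\varepsilon F(I)\zeta$ onto $\mathcal S$. Its complex solutions satisfy
$$
(|\zeta|^2)'=-2\varepsilon k_v\,v^*Hv.\tag{9}
$$
At $\varepsilon=0$, it describes parallel transport on the unit sphere: of $e$ along $b$, and of $v$ along $H^{1/2}b/|H^{1/2}b|$. By Gauss–Bonnet, its multipliers are $\exp(\pm i\Theta)$ and $\exp(\pm i\tilde\Theta)$.

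The multiplier $\exp(i\Theta)$ is simple, and its Floquet solution has $v=0$. For small $\varepsilon$, the normalized continuation of this solution has $v=O(\varepsilon)$ over one period. By (9), its multiplier has modulus $1-O(\varepsilon^3)$. The remaining perturbation moves a simple multiplier by $O(\varepsilon^3)$. Dividing by the period $2\pi\varepsilon$ gives a decay rate $O(\varepsilon^2)=O(\rho^{-1/2})$. ∎

## IV. Attitude Tracking with the Estimated Angular Velocity

### A. Tracking Controller

We recall the controller of [4], in physical time. Let $\dot R_d=R_d\hat\Omega_d$ be a smooth command, and let $G$ be a positive diagonal matrix. Define $\Omega=R^{\mathsf T}\omega$, $Q_c=R^{\mathsf T}R_d$, $v=Q_c\Omega_d$, and
$$
\Psi_c=\tfrac12\operatorname{tr}[G(I-Q_c)],\qquad e_R=\tfrac12(GQ_c^{\mathsf T}-Q_cG)^\vee,\qquad e_\Omega=\Omega-v,
$$
where $\vee$ inverts the hat map. For $k_R,k_\Omega>0$, the torque is
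$$
R^{\mathsf T}\tau=-k_Re_R-k_\Omega(R^{\mathsf T}\bar\omega-v)+J_0Q_c\dot\Omega_d+v\times J_0v.\tag{10}
$$

### B. Separation-Type Property

In [4], exponential stability of this loop is proved under the condition $\rho<\operatorname{tr}[G_E]/\|G_E\|$. Local stability does not need that condition, but the controller does not prevent the delays found above.

**Proposition 6.** For every body, the system (1), (2), (10) has the following properties.

(i) If $\Omega_d$ is bounded, the zero equilibrium of the tracking and estimation errors is locally exponentially stable.

(ii) Over all smooth commands, the worst settling time of the observer equals $T$, even if the initial tracking error is required to vanish.

*Proof.* In this proof, constants may depend on the body and the controller. Proposition 2 gives $U(t)\le C'U(0)\exp(-c't)$ for every motion. The tracking errors satisfy $\dot\Psi_c=e_R\cdot e_\Omega$, $\dot e_R=O(|e_\Omega|)$, and
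$$
J_0\dot e_\Omega=-k_Re_R-k_\Omega e_\Omega+\big(J_0e_\Omega+(2J_0-\operatorname{tr}[J_0]I)v\big)\times e_\Omega+k_\Omega J_0^{-1}R^{\mathsf T}e.
$$

As in [4], take $V=\frac12e_\Omega^{\mathsf T}J_0e_\Omega+k_R\Psi_c+c\,e_R^{\mathsf T}J_0e_\Omega$. For bounded $\Omega_d$, near the equilibrium,
$$
\dot V=-k_\Omega|e_\Omega|^2-ck_R|e_R|^2+c\,O(|e_\Omega|^2+|e_R||e_\Omega|)+O\big((|e_R|+|e_\Omega|)|e|\big).
$$
For small $c>0$, the function $V$ is locally comparable to $|e_R|^2+|e_\Omega|^2$, and $\dot V\le-c''V+C''U$. This proves (i).

For (ii), fix any motion and observer solution, and regard (10) as an equation for the command:
$$
\dot R_d=(Rv)^\wedge R_d,
$$
$$
J_0\dot v=R^{\mathsf T}\tau+k_Re_R+k_\Omega(R^{\mathsf T}\bar\omega-v)-v\times J_0v-J_0(\Omega\times v).
$$
Start from $R_d(0)=R(0)$ and $v(0)=\Omega(0)$. The quadratic term is orthogonal to $v$, so $v^{\mathsf T}J_0v$ cannot escape in finite time. The resulting smooth command, with $\Omega_d=Q_c^{\mathsf T}v$, reproduces the given motion and observer solution. ∎

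## V. Numerical Example

The following numbers evaluate the leading terms. They are not simulation results, and they omit the remainder $C_\eta T_0$.

Take the weights $G_E=\operatorname{diag}[1.1,1,0.9]$ of [4], so that $(h_1,h_2,h_3)=(0.95,1,1.05)$. Choose the scalar gains $k_E=10$ and $k_v=5.6$, with $U_0=16$ and $U_1=1$. Then
$$
T_1\approx0.0176\,\rho\,\lambda_M,\qquad T_2\approx0.0062\sqrt\rho\,\lambda_M.
$$

For a spherical body, the slowest linear mode achieves the same reduction of $U$ in about $1.26\,\lambda_M$. The term $T_1$ reaches this value near $\rho=72$, which corresponds to a uniform solid cylinder about ten diameters long. With these nearly equal weights, $T_2$ reaches it only near $\rho=4\times10^4$.

## Appendix: Proof of Proposition 3

### A. Steering and Averaging

We construct each motion as a feedback of the error. Suppose that $u$ and $y$ are independent. Prescribing $b\cdot u$ and $b\cdot y$ determines the component of $b$ in their span. If that component has length below one, complete it to a unit vector by adding a positive multiple of $u\times y$. Set $\tilde b=(b\times u)/|b\times u|$. This feedback is smooth, so it defines a motion along each solution of (3).

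Write $E=|e|$ and $n=e/E$. Subscripts denote components in the basis $\xi_i$. Remainders may depend on design parameters already fixed, but not on the body or on $E\le\sqrt{\bar U}$. We use the following standard form of averaging [11].

**Lemma.** Let $f(\phi,w)$, $g(\phi,w)$ and $\varpi(\phi,w)>0$ be smooth and $2\pi$-periodic in $\phi$. Let $\langle\cdot\rangle$ denote the average over $\phi$ with density proportional to $1/\varpi$. Suppose that $\langle f\rangle$ vanishes at $w_*$ and has a Hurwitz Jacobian there.

For every small $\delta>0$, there is $\delta_0>0$ with the following property. Let $\Lambda\ge1/\delta_0$ be constant and $w(0)=w_*$. Suppose that
$$
|w'-f|\le\delta_0,\qquad|\phi'/\Lambda-\varpi|\le\delta_0
$$
whenever $|w-w_*|\le\delta$. Then $|w-w_*|<\delta$ throughout, and the mean of $g$ on each unit interval is within $\delta$ of $\langle g\rangle(w_*)$.

*Proof.* Choose a periodic $F$ with $\varpi\,\partial_\phi F=f-\langle f\rangle$. Then $\tilde w=w-F/\Lambda$ satisfies $\tilde w'=\langle f\rangle(\tilde w)+O(\delta_0)$. A quadratic Lyapunov function for the Jacobian gives $w-w_*=O(\delta_0)$. The same substitution applied to $\int g\,ds$ gives the assertion about the mean. ∎

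### B. The Term $T_1$

Let $\varepsilon=\mu^{-1/2}$ and $\theta=\varepsilon/E$. We work while $\theta\le\theta_0$, for a small constant $\theta_0$. Note that $\varepsilon=O(\theta)$. Rescale by $x=\varepsilon X$ and $dt=\theta\,ds$.

For $n$ near $\xi_3$, define $w=(Z,m,\ell)$ by
$$
Z=\theta^{-3/2}(n-n_3\xi_3)\in\xi_3^\perp,\qquad m=n\cdot X,\qquad \ell=2\Psi/\varepsilon^2.
$$
Let $\phi$ be the polar angle of $(\sqrt{h_1}X_1,\sqrt{h_2}X_2)$, and put $L=\ell-h_3m^2$. For $w$ near $(0,0,\ell_*)$ with $\ell_*>0$, we have $X=\bar X+O(\theta)$, where
$$
\bar X=\big(\sqrt{L/h_1}\cos\phi,\ \sqrt{L/h_2}\sin\phi,\ m\big).
$$
Write $\xi_3\times H\bar X=N\nu$ with $N>0$ and $|\nu|=1$. Then
$$
N^2=L(h_1\cos^2\phi+h_2\sin^2\phi),\qquad N\,\xi_3\cdot(\bar X\times\nu)=L.
$$

Fix $0<\kappa_0<1/(2(h_1+h_2))$, put $\kappa=\kappa_0+m$, and prescribe
$$
\mu\,b\cdot u=\kappa NE/\varepsilon,\qquad k\mu\,b\cdot y=E\sqrt\theta\;\nu\cdot Z.
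$$
The vectors $u/E=\xi_3+O(\theta)$ and $y/\varepsilon=H\bar X+O(\theta)$ are uniformly independent, and their prescribed products with $b$ are $O(\varepsilon)$. The feedback is therefore defined, and
$$
b=\nu+O(\theta),\qquad n\cdot b=(b\cdot u+k_v\,b\cdot y)/E=\varepsilon\kappa N+O(\varepsilon^2).
$$

Since $a\le\varepsilon^2$, substitution in (3) gives
$$
X'=\varepsilon^{-1}\kappa Nb+\xi_3-\tfrac12\kappa N\,\bar X\times\nu+O(\theta),\qquad
e'/E=-\theta^{3/2}(\nu\cdot Z)\nu+O(\theta^2).
$$
In particular, $\theta'/\theta=O(\theta^{3/2})$. Using (5) for $\ell$, we obtain
$$
\begin{aligned}
Z'&=-\nu\nu^{\mathsf T}Z+O(\sqrt\theta),&\qquad m'&=1+\kappa^2N^2-\tfrac12\kappa L+O(\theta),\\
\ell'&=2h_3m+O(\sqrt\theta),&\varepsilon\phi'&=\kappa\sqrt{h_1h_2}+O(\theta).
\end{aligned}
$$

Take $\Lambda=1/\varepsilon$ and $\varpi=\kappa\sqrt{h_1h_2}$, so the average is uniform in $\phi$. With $p(\kappa)=\kappa-(h_1+h_2)\kappa^2$, the averaged equation for $m$ is $m'=1-\frac12Lp(\kappa)$.

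Hence $w_*=(0,0,\ell_*)$ is an equilibrium for $\ell_*=2/p(\kappa_0)$. Its Jacobian is block diagonal, with blocks
$$
-\langle\nu\nu^{\mathsf T}\rangle\ \text{ on }\xi_3^\perp,\qquad
\begin{bmatrix}-\frac12\ell_*\big(1-2(h_1+h_2)\kappa_0\big)&-1/\ell_*\\2h_3&0\end{bmatrix}.
$$
Both are Hurwitz, so the lemma applies when $\theta_0$ is small.

The dissipation is $|y|_A^2=\varepsilon^2(g+O(\theta))$, where $g=|H\bar X|^2$. As $\kappa_0\uparrow1/(2(h_1+h_2))$,
$$
\langle g\rangle(w_*)=\tfrac12(h_1+h_2)\ell_*\longrightarrow4(h_1+h_2)^2.
$$
Choose $\kappa_0$, then $\delta$, then $\theta_0$, according to $\eta$. On a unit interval of $s$, the factor $dt/ds=\theta$ changes by a ratio $1+O(\theta_0)$. Summing over these intervals in (5) gives
$$
U(0)-U(t)\le\frac{4k_Ek_v(h_1+h_2)^2}{\mu}\big((1+\eta)t+C_\eta\big).\tag{11}
$$

Because $U=\varepsilon^2(\theta^{-2}+k\ell)$, the condition $\theta\le\theta_0$ holds while $\mu U\ge K_\eta$, for a suitable constant $K_\eta$. If $\mu U_0\le K_\eta$, then $T_1\le C_\eta\lambda_M$ and there is nothing to prove.

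Otherwise, start with $w=w_*$ and $U=U_0$, and continue until $U=\max\{U_1,K_\eta/\mu\}$. Returning to physical time in (11) gives
$$
T\ge(1-\eta)T_1-C_\eta\lambda_M.
$$

### C. The Term $T_2$

Assume $\Delta>0$. Now let $\varepsilon=\mu^{-1/4}$, $x=\varepsilon EX$ and $t=\varepsilon s$. For $n$ near $\xi_2$, define $w=(Z,m,\ell)$, $\nu$ and $\sigma$ by
$$
Z=n-n_2\xi_2,\qquad m=n\cdot X,\qquad \ell=X^{\mathsf T}HX,\qquad
\nu=\frac{n\times HX}{|n\times HX|},\qquad \sigma=\nu\cdot X.
$$
Let $\phi$ be the polar angle of $(X_1,X_3)$. The set $w=w_*=(0,0,\ell_*)$ is an ellipse, near which $(\phi,w)$ are coordinates for $(X,n)$. The vector $\nu$ is tangent to the ellipse, so $\nu\cdot\nabla\phi\ne0$ nearby.

For smooth functions $\alpha,\beta$ of $(\phi,w)$, prescribe
$$
\mu\,b\cdot u=\alpha E,\qquad k\mu\,b\cdot y=-\beta E/\varepsilon.
$$
The vectors $u/E=n+O(\varepsilon)$ and $y/(\varepsilon E)=HX+O(\varepsilon)$ are uniformly independent, and their prescribed products with $b$ are $O(\varepsilon^2)$. Hence $b=\nu+O(\varepsilon)$. From (3),
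$$
X'=n+\alpha\nu+O(\varepsilon),\qquad n'=\beta\nu+O(\varepsilon),\qquad E'/E=O(\varepsilon).
$$
Since $\nu$ is orthogonal to $n$ and $HX$, the slow equations are, up to $O(\varepsilon)$,
$$
Z'=\beta(\nu-\nu_2\xi_2),\qquad m'=1+\beta\sigma,\qquad \ell'=2n\cdot HX.\tag{12}
$$
The dissipation is
$$
|y|_A^2=\varepsilon^2E^2(g+O(\varepsilon)),\qquad g=|HX|^2+\beta^2/k^2.\tag{13}
$$

Take a smooth, positive, $\pi$-periodic function $\varpi(\phi)$, and set $\alpha=\Lambda\varpi/(\nu\cdot\nabla\phi)$. Then $\phi'=\Lambda\varpi+n\cdot\nabla\phi+O(\varepsilon)$. Put $\sigma_*=\langle\sigma^2\rangle(w_*)$, which is positive because $h_1<h_3$. Choose
$$
\beta=-\sigma/\sigma_*-K\big[\nu\cdot Z+\sigma(m+\ell-\ell_*)\big].
$$

The half-turn about $\xi_2$ commutes with $H$. It sends $(\phi,Z)$ to $(\phi+\pi,-Z)$ and preserves $m,\ell,\sigma,\beta$. In the average of (12), the first component is therefore odd in $Z$, and the other two are even.

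At $Z=0$ we have $\ell'=2h_2m$, and at $w_*$ we have $\langle1+\beta\sigma\rangle=0$. Thus $w_*$ is an equilibrium of the averaged system. Its Jacobian is block diagonal, with blocks
$$
D_0-K\langle\nu\nu^{\mathsf T}\rangle\ \text{ on }\xi_2^\perp,\qquad
\begin{bmatrix}d_1-K\sigma_*&d_2-K\sigma_*\\2h_2&0\end{bmatrix},
$$
where $D_0,d_1,d_2$ do not depend on $K$. The matrix $\langle\nu\nu^{\mathsf T}\rangle$ is positive definite on $\xi_2^\perp$, so both blocks are Hurwitz for large $K$.

It remains to minimize the dissipation. Let $p_1$ and $p_2$ be the averages of $|HX|^2$ and $\sigma^2$ on the ellipse with $\ell_*=1$. Then
$$
\langle g\rangle(w_*)=\ell_*p_1+\frac1{k^2\ell_*p_2},
$$
whose minimum over $\ell_*$ is $(2/k)\sqrt{p_1/p_2}$.

At the two antipodal points where $HX$ is parallel to $\xi_1+\xi_3$, we have $\nu=\pm(\xi_1-\xi_3)/\sqrt2$ and $|\sigma|=\Delta|HX|$. Concentrating the density $1/\varpi$ near those points brings the minimum arbitrarily close to $2/(k\Delta)$.

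Fix $\varpi,\ell_*,K,\delta,\Lambda$ in this order, and then take $\varepsilon$ sufficiently small. Start at $w=w_*$, choosing $E(0)$ by continuity so that $U(0)=U_0$. By the lemma, $w$ stays near $w_*$. Since $E'/E$ is bounded, the solution exists for all time with $E>0$. Using $E^2\le U$ and $k_E=2k$ in (5) and (13), we obtain
$$
\log\frac{U_0}{U(t)}\le\Big(1+\frac\eta2\Big)\frac{4k_v}{\Delta\sqrt\mu}\,(t+C_\eta).
$$

For sufficiently large $\rho$, this proves (ii) and gives $T\ge(1-\eta)T_2-C_\eta\lambda_M$. For the remaining bounded range of $\rho$, or when $\Delta=0$, we have $T_2\le C_\eta T_0$. Together with part B, this proves (i). ∎
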